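# OPTIMAL RADII FOR LOCATING A ZERO UNDER CENTER MAJORANT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let a map of the Euclidean space $\mathbb R^d$ satisfy a center majorant condition on a ball around a simple zero. For every majorant and every ball, we determine the threshold distance $\rho$ from which some method can reach a prescribed neighborhood of that zero with a number of evaluations polynomial in $d$. Below $\rho$, a derivative-free method succeeds, and it uses only $O(d)$ function values if the ball is large enough. Above $\rho$, every method needs exponentially many evaluations, even with randomization and derivatives of all orders. The radius $\rho$ can exceed the radius up to which the derivative is guaranteed to be invertible. In the center Smale–Wang case, the deterministic cost is first bounded, then linear, and then exponential in $d$.

We also consider $L^1$, with Lipschitz and center-Lipschitz conditions assumed only on the ball of starting points. There, no method with uniformly bounded cost has a larger radius than Newton's method.

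*Mathematics Subject Classification.* 65H10, 65J15, 65Y20.

*Key words and phrases.* Center majorant condition, radius of convergence, Newton-like method, derivative-free method, oracle complexity.

## 1. INTRODUCTION

This study deals with locating a simple solution $x^*$ of the equation
$$F(x)=0, \tag{1.1}$$
where $F$ is a continuously differentiable operator on an open subset $\mathcal D$ of a real Banach space. The basic question of the local theory is how far from $x^*$ the starting point $x_0$ may be.

For Newton's method under an affine invariant Lipschitz condition with constant $K$, the answer is $2/(3K)$, by Rheinboldt [12] and Traub and Woźniakowski [13]. Wang [14] and Ferreira [3] treated majorant conditions, and Ferreira and Gonçalves [4] treated inexact Newton-like methods. Argyros and Hilout [1] added the center condition
$$\|F'(x^*)^{-1}[F'(x)-F'(x^*)]\|\le f_0'(\|x-x^*\|)-f_0'(0),\qquad x\in U(x^*,\kappa), \tag{1.2}$$
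where $U(x^*,\kappa)$ is the open ball. With a center-Lipschitz constant $K_0$, they enlarged the radius to $2/(2K_0+K)$.

Each of these results concerns a prescribed iteration. Each radius also lies below the zero $\nu$ of $f_0'$, beyond which $F'(x)$ may be singular. We ask what radius (1.2) provides when *every* method is allowed.

Theorem 2.1 answers this question in Euclidean spaces, for every $f_0$ and $\kappa$. The answer is a number $\rho$ defined by a weighted distance in the plane. It can be smaller or larger than $\nu$. If $\kappa$ is large enough, every starting distance below $\rho$ can be handled with $O(d)$ values of $F$, the order of cost of one finite-difference Jacobian. Theorem 3.1 shows that the norm matters: in $L^1$, under hypotheses on the ball of starting points only, Newton's radius is already optimal.

Oracle lower bounds are known for other classes of equations: Brouwer fixed points [5], fixed-point methods using higher derivatives [6], and Gauss–Newton problems [15]. To our knowledge, these works do not determine a radius under (1.2).

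Several of our tools are classical. Hiding a direction from a method goes back to Nemirovsky and Yudin [10]. The counting argument for Theorem 2.1(b) is that of the perceptron theorem [11]. The use of Hilbert's inequality to exclude triangular patterns follows [7].

Special cases and an example follow the proofs.

## 2. LOCAL ANALYSIS OF ARBITRARY METHODS IN EUCLIDEAN SPACES

A *method* makes calls at points chosen adaptively, in exact arithmetic. A call at $x$ returns $F(x)$ and $F'(x)$, or reports that $x\notin\mathcal D$. The method *succeeds* if one of its call points is within $\varepsilon$ of $x^*$. It knows $x_0$ and the parameters $f_0,\kappa,r,\varepsilon$ below, but not $F'(x^*)$. All our lower bounds remain valid if a call returns the whole germ of $F$ at $x$.

The main result is the following.

**Theorem 2.1.** *Let $0<\kappa<\infty$, and let $f_0:[0,\kappa)\to\mathbb R$ be continuously differentiable.*

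*Assume: $f_0(0)=0$, $f_0'(0)=-1$, and $f_0'$ is strictly increasing.*

*Set:*
$$\omega=f_0'+1,\qquad \Omega(t)=f_0(t)+t,\qquad \nu=\sup\{t\in(0,\kappa):\omega(t)<1\}.$$
*Give each polygonal path in the disc $B=\{q\in\mathbb R^2:|q|<\kappa\}$ the length $\int\omega(|q|)\,|dq|$. Let $\Delta(a,s)$ be the resulting distance from $(a,s)$ to the axis $\{s=0\}$.*

*Call $a\in(0,\kappa)$ **blocking** if there is $c\in[0,1]$ such that, with $\sigma=\sqrt{1-c^2}$,*
$$\sigma a+cs\le\Omega\big(\sqrt{a^2+s^2}\big)\quad\text{and}\quad cs\le\Delta(a,s)\qquad\text{for all }s\ge0\text{ with }(a,s)\in B. \tag{2.1}$$
*Let $\rho$ be the infimum of the blocking numbers, with $\rho=\kappa$ if there are none.*

*Choose: $0<\varepsilon<r<\kappa$. For $d\ge3$, consider all continuously differentiable $F:\mathcal D\subseteq\mathbb R^d\to\mathbb R^d$ and all zeros $x^*$ of $F$ such that $U(x^*,\kappa)\subseteq\mathcal D$, $F'(x^*)$ is invertible, (1.2) holds in the Euclidean norm, and $\|x_0-x^*\|\le r$.*

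*Then the following hold, with positive constants $C,m,c_0$ depending only on $f_0,\kappa,r,\varepsilon$.*

*(a) If $r<\min\{\nu,\rho\}$, a deterministic method always succeeds within $C$ calls.*

*(b) If $r<\rho$, a deterministic method using only values of $F$ always succeeds within $Cd^m$ calls. One can take $m=1$ if*
$$f_0(\kappa/\sqrt2)\ge0. \tag{2.2}$$

*(c) If $r>\nu$, every deterministic method needs at least $d$ calls on some instance.*

*(d) If $r>\rho$, then for every randomized method making $n$ calls there is a $C^\infty$ instance on which its probability of success is at most $2ne^{-c_0(d-1)}$.*

Letting $s\to0$ in (2.1) gives $\sigma\le\omega(a)$ and $c\le\omega(a)$. Hence $\rho>0$.

We need three lemmas. For $\lambda>1$, write $\Omega_\lambda(t)=\lambda\Omega(t/\lambda)$, so that $\Omega_\lambda'(t)=\omega(t/\lambda)$.

**Lemma 2.2.** *(i) If $W$ is locally Lipschitz on $B$, vanishes on the axis, and satisfies $|\nabla W(q)|\le\omega(|q|)$ a.e., then $W\le\Delta$. Moreover, with $t=\sqrt{a^2+s^2}>0$,*
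$$|s|\,\Omega(t)/t\le\Delta(a,s)\le\Omega(t). \tag{2.3}$$

*(ii) Every $a\in(\rho,\kappa)$ is blocking with some $c<1$.*

*(iii) If (2.1) holds, there is a locally Lipschitz $h:B\to\mathbb R$ with $h(0)=0$, $|\nabla h(q)|\le\omega(|q|)$ a.e., and $h(a,s)=\sigma a+cs$ for all $s$ with $(a,s)\in B$.*

*Proof.* (i) The first claim follows by integrating along paths. Apply it to $W=\Omega(t)\sin\vartheta$, in polar coordinates, using $\Omega(t)\le t\omega(t)$. This gives the lower bound in (2.3). The radial path gives the upper bound.

(ii) Write $a=\lambda a'$, where $\lambda>1$ and $a'$ is blocking with parameters $c,\sigma$. Shrinking paths by the factor $\lambda$ gives
$$\Delta(a,s)\ge\lambda\Delta(a',s/\lambda)\ge cs.$$
Also $\sigma a+cs\le\Omega_\lambda(t)$, and for $t\ge a$,
$$\Omega(t)-\Omega_\lambda(t)\ge\Omega(a)-\Omega_\lambda(a)>0.$$
So (2.1) holds at $a$. If $c=1$, it still holds after $c$ is slightly decreased.

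(iii) We check that the prescribed values are 1-Lipschitz for the weighted distance. For pairs containing the origin, this is the first inequality in (2.1).

Consider a path from $(a,s')$ to $(a,s)$. If $s'\le0\le s$, it meets the axis, so its length is at least $c|s'|+cs$. If $0\le s'<s$, take the part after its last visit to the level $s'$, and translate it down by $s'$. This does not increase the length, and it gives a path from the axis to $(a,s-s')$. So the length is at least $c(s-s')$. The remaining case is symmetric.

By McShane's theorem [8], a real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension. This extension is $h$. $\square$

Put $G(y)=F'(x^*)^{-1}F(x^*+y)$. Then (1.2) reads
$$\|G'(y)-I\|\le\omega(\|y\|),\qquad\|y\|<\kappa. \tag{2.4}$$
A *test* consists of a number $s\ge0$ and one of the two formulas
$$z=F(x+se),\qquad z=\tfrac12[F(x+se)-F(x-se)].$$
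It is applied at a point $x$, in a unit direction $e$. The method sees $z$, and the analysis uses $g=F'(x^*)^{-1}z$.

**Lemma 2.3.** *Let $r<\rho$. There are constants $\eta>0$ and $M\ge\delta>0$, and a rule assigning one of finitely many tests to each $(a,c)\in[\varepsilon,r]\times[0,1]$, all independent of $d$ and $F$, with the following property.*

*If $u,e$ are orthogonal unit vectors and $\|x-x^*-au\|\le\eta$, then the test points lie in $U(x^*,\kappa)$, $\|g\|\le M$, and*
$$\langle\sigma u+ce,\,g\rangle\ge\delta,\qquad \sigma=\sqrt{1-c^2}. \tag{2.5}$$
*Under (2.2), the first two conclusions hold without orthogonality.*

*Proof.* No $a\le r$ is blocking. So, for each $(a,c)$, one of the inequalities in (2.1) fails at some $s$. Use the first formula if the first inequality fails, and the second formula otherwise.

The function $\Delta$ is continuous, so the failure persists near $(a,c)$ with the same $s$. By compactness, finitely many tests suffice. They have a uniform margin of failure $2\delta$, and satisfy $\sqrt{a^2+s^2}\le\kappa'$ for some $\kappa'<\kappa$.

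Either failure implies $\Omega(t)<t$ for $t=\sqrt{a^2+s^2}$, by the Cauchy–Schwarz inequality or by (2.3). Since $\Omega(t)/t$ increases, (2.2) then gives $a+s\le\sqrt2\,t<\kappa$. So under (2.2) we can also require $a+s\le\kappa'$.

Suppose first that $x-x^*=au$. For the first formula, (2.4) gives $\|g-au-se\|\le\Omega(t)$. For the second, integrate (2.4) in the plane of $u,e$, along a path from $(a,s)$ to the axis followed by its mirror image. This gives $\|g-se\|\le\Delta(a,s)$. In both cases the left side of (2.5) is at least $2\delta$.

Finally, let $\kappa''=(\kappa+\kappa')/2$. On the closed ball of radius $\kappa''$, the map $G$ has Lipschitz constant $1+\omega(\kappa'')$. It suffices to take
$$\eta=\min\Big\{\kappa''-\kappa',\ \frac{\delta}{1+\omega(\kappa'')}\Big\},\qquad M=\max\{\delta,\ \kappa''+\Omega(\kappa'')\}.\qquad\square$$

Call a pair $(x,a)$ *valid* if $a$ and $\|x-x^*\|$ lie in $[\varepsilon,r]$ and differ by at most $\eta/2$. For a valid pair, set
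$$u=\frac{x-x^*}{\|x-x^*\|},\qquad\beta=\min\Big\{\frac{\eta}{4r},\frac{\delta}{4M}\Big\}.$$
We use the following observation twice.

(O) Suppose that the projection of $u$ onto a subspace $V$ has norm at most $\beta$. Let $u'$ be the normalized projection of $u$ onto $V^\perp$. Then $\|u-u'\|\le2\beta$, so $\|x-x^*-au'\|\le\eta$. Thus Lemma 2.3 applies to $u'$ and every unit $e\in V$.

**Lemma 2.4.** *Suppose that a procedure, given any $(x,a)$, makes at most $Q$ calls and returns at most $L$ unit vectors, where $L\ge1$. Suppose that for valid pairs one of these vectors, $e$, satisfies $|\langle e,u\rangle|\ge\alpha>0$. Then some method succeeds within $C(Q+1)L^k$ calls, where $C$ and $k$ depend only on $r,\varepsilon,\eta,\alpha$.*

*Proof.* Build a tree with root $x_0$. At a node $x$, run the procedure for every $a$ in a fixed finite $\eta/2$-net of $[\varepsilon,r]$. The children of $x$ are the points $x\pm\alpha\varepsilon e$, for all returned vectors $e$.

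If $t=\|x-x^*\|\in[\varepsilon,r]$, some child has squared distance from $x^*$ at most
$$t^2-2\alpha^2\varepsilon t+\alpha^2\varepsilon^2\le t^2-\alpha^2\varepsilon^2.$$
So some node of depth at most $k=\lceil r^2/(\alpha\varepsilon)^2\rceil$ is within $\varepsilon$ of $x^*$. Stop at this depth, and make a call at every node. $\square$

*Proof of Theorem 2.1.* We begin with (b).

**Part (b).** Given $(x,a)$, let $n=\lceil16M^2(d+1)/\delta^2\rceil$, and let $Z_0$ be the zero matrix of size $d\times(d+1)$. For $i=1,\dots,n$, do the following.

1. Choose a unit vector $v_i\in\ker Z_{i-1}$. Changing its sign if necessary, write $v_i=(\sigma_i,c_ie_i)\in\mathbb R\times\mathbb R^d$, with $\sigma_i,c_i\ge0$ and $\|e_i\|=1$.
2. Apply the test assigned to $(a,c_i)$ at $x$, in the direction $e_i$, obtaining $z_i$. Stop if a test point is outside $\mathcal D$.
3. Set $Z_i=Z_{i-1}+z_iv_i^T$.

Let $(x,a)$ be valid. Call an index $i$ *useful* if $|\langle e_i,u\rangle|>\beta$. If $i$ is not useful, apply (O) with $V=\mathbb Re_i$. It shows that the test is defined, and that $g_i=F'(x^*)^{-1}z_i$ satisfies
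$$\|g_i\|\le M,\qquad\langle\sigma_iu+c_ie_i,g_i\rangle\ge\delta-2\beta M\ge\delta/2. \tag{2.6}$$

Suppose that all $n$ steps are completed, with $\|g_i\|\le M$. The matrix $\tilde Z_i=F'(x^*)^{-1}Z_i$ has the same kernel as $Z_i$. Hence $\tilde Z_{i-1}v_i=0$, and the Frobenius norms satisfy
$$\|\tilde Z_i\|_F^2=\|\tilde Z_{i-1}\|_F^2+\|g_i\|^2.$$
The matrix $J=[\,u\mid I\,]$ has $\|J\|_F^2=d+1$. Therefore
$$\sum_{i=1}^n\langle\sigma_iu+c_ie_i,g_i\rangle=\langle J,\tilde Z_n\rangle_F\le M\sqrt{n(d+1)}\le\frac{n\delta}4. \tag{2.7}$$

If no index were useful, (2.6) would contradict (2.7). So we may return all the $e_i$. Lemma 2.4, with $\alpha=\beta$ and $L,Q=O(d)$, gives the polynomial bound.

Now assume (2.2). By Lemma 2.3, all tests are defined and all $\|g_i\|\le M$. So (2.7) holds, and each of its terms is at least $-2M$. If $n'$ indices are useful, then
$$\frac{n\delta}2-n'\Big(\frac\delta2+2M\Big)\le\frac{n\delta}4,$$
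which gives $n'\ge n\delta/(10M)$.

The matrix $S=\frac1n\sum_ie_ie_i^T$ is positive semidefinite, has trace one, and satisfies
$$\langle Su,u\rangle\ge\mu:=\beta^2\delta/(10M).$$
From an orthonormal eigenbasis of $S$, return only the vectors with eigenvalue at least $\mu/2$. There are at most $2/\mu$ of them. The other eigenvectors contribute at most $\mu/2$ to $\langle Su,u\rangle$. Since the eigenvalues sum to one, some returned vector $e$ has $\langle e,u\rangle^2\ge\mu/2$.

Lemma 2.4 now applies with $Q=O(d)$, and with $L$ and $\alpha$ independent of $d$. This gives $O(d)$ calls.

**Part (a).** Let $b=1-\omega(r)>0$, and fix an integer $n$ with
$$\log n>1+64\pi M^2/(b^3\delta^2). \tag{2.8}$$
Given $(x,a)$, let $V_1$ be any line through the origin. Having constructed $V_k$, choose a $\delta/(2M)$-net of its unit sphere, of minimal cardinality. Apply all the tests of Lemma 2.3 at $x$, in all directions of this net. Let $V_{k+1}$ be spanned by $V_k$ and the resulting vectors $F'(x)^{-1}z$, omitting any that are undefined.

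Return an orthonormal basis of $V_n$. Both $\dim V_n$ and the number of calls are bounded independently of $d$. By Lemma 2.4, it suffices to show that, for a valid pair, the projection of $u$ onto $V_n$ has norm greater than $\beta$.

Suppose not, and take $u'\perp V_n$ from (O). The operator $T=G'(x-x^*)$ satisfies $\|T\|\le2$ and $\langle w,Tw\rangle\ge b\|w\|^2$. So, for each $k\le n$, there is a unique
$$w_k\in u'+V_k\qquad\text{with}\qquad w_k\perp TV_k.$$
From $b\|w_k\|^2\le\langle w_k,Tw_k\rangle=\langle w_k,Tu'\rangle$ and $u'\perp V_k$, we get $1\le\|w_k\|\le2/b$.

Let $j<k\le n$. Write $w_j/\|w_j\|=\sigma u'+ce$, with $\sigma,c\ge0$ and a unit vector $e\in V_j$. Consider the test assigned to $(a,c)$, in the net direction nearest to $e$. By Lemma 2.3, it gives a vector $g$ with $\|g\|\le M$ and $\langle w_j,g\rangle\ge\delta/2$. On the other hand, $T^{-1}g=F'(x)^{-1}z\in V_{j+1}$, so $\langle w_k,g\rangle=0$. Thus
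$$\|w_j-w_k\|\ge\delta/(2M).$$

Put $A_{jk}=\langle w_j,T(w_j-w_k)\rangle$. For $k<j$ we have $A_{jk}=0$. For $k>j$,
$$A_{jk}=\langle w_j-w_k,T(w_j-w_k)\rangle\ge b\delta^2/(4M^2).$$
Consequently,
$$\sum_{j\ne k}\frac{A_{jk}}{k-j}\ge\frac{b\delta^2}{4M^2}\,n(\log n-1). \tag{2.9}$$

Hilbert's inequality [9], applied coordinatewise, states that
$$\Big|\sum_{j\ne k}\frac{\langle p_j,q_k\rangle}{k-j}\Big|\le\pi\Big(\sum\|p_j\|^2\Big)^{1/2}\Big(\sum\|q_k\|^2\Big)^{1/2}.$$
Apply it to both terms of $A_{jk}=\langle w_j,Tw_j\rangle\cdot1-\langle w_j,Tw_k\rangle$. The left side of (2.9) is then at most $16\pi n/b^2$, which contradicts (2.8).

**Part (c).** For $0<\xi\le1$, let $\chi_\xi:[0,\infty)\to[0,1]$ be smooth and nonincreasing, with
$$\chi_\xi=1\text{ near }0,\qquad\chi_\xi=0\text{ on }[\xi,\infty),\qquad|t\chi_\xi'(t)|+|t^2\chi_\xi''(t)|\le\xi. \tag{2.10}$$
A sufficiently slowly varying function of $\log t$ has these properties.

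Run the method for at most $d-1$ calls. At the $i$-th distinct call point $p_i$, answer that $F$ is locally constant and equal to the $i$-th coordinate vector. Choose a unit vector $u$ orthogonal to all $p_i-x_0$. Set $x^*=x_0-ru$ and $y_i=p_i-x^*$, so that $\|y_i\|\ge r>\varepsilon$.

Take $\xi<(r-\nu)/2$ so small that the balls $U(y_i,\xi)$ are disjoint. Define
$$G(y)=y-\sum_i\chi_\xi(\|y-y_i\|)\,(y-y_i-b_i).$$
The derivative of $y\mapsto\chi_\xi(\|y\|)y$ is symmetric, with eigenvalues $\chi_\xi$ and $\chi_\xi+t\chi_\xi'$ in $[-1,1]$. The balls lie in the region $\|y\|>(r+\nu)/2$, and $\omega((r+\nu)/2)>1$. So (2.4) holds for all sufficiently small vectors $b_i$.

Choose them so that the $y_i+b_i$ are linearly independent. Let $A$ be an invertible matrix sending $y_i+b_i$ to the $i$-th coordinate vector. Then $F(x)=AG(x-x^*)$ is admissible and produces the answers given. The method has not succeeded on it.

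**Part (d).** We first construct a smooth function in the plane.

Choose $a\in(\rho,r)$, and take $c<1$ and $h$ from Lemma 2.2. Put $\lambda=r/a$ and $\ell(q)=\sigma r+cq_2$. On the disc of radius $\lambda\kappa$, the function $h_1(q)=\lambda h(q/\lambda)$ satisfies
$$|\nabla h_1|\le\omega(|q|/\lambda),\qquad|h_1|\le\Omega_\lambda(|q|),\qquad h_1=\ell\ \text{ on the line }q_1=r.$$

Fix $\tau\in(1,\lambda)$. On the disc of radius $\tau\kappa$, set
$$\Psi(q)=\max\{0,\ \Omega_\tau(|q|)-\Omega_\tau(r)+\Omega_\lambda(r)\},\qquad h_2=\max\{-\Psi,\min\{h_1,\Psi\}\}.$$
The difference $\Omega_\tau-\Omega_\lambda$ is positive and increasing. Hence $h_2$ vanishes near the origin and equals $h_1$ for $|q|\ge r$. Also $|\nabla h_2|\le\omega(|q|/\tau)$ a.e.

Fix $\kappa_1\in(\kappa,\tau\kappa)$, and let $0<\xi<r-\varepsilon$. Let $\Phi$ move $q_1$ toward $r$ by $\min\{2\xi,|q_1-r|\}$, leaving $q_2$ unchanged. This map is 1-Lipschitz. Let $h_3$ be the convolution of $h_2\circ\Phi$ with a radial mollifier of radius $\xi$.

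For all small $\xi$, the function $h_3$ is smooth on $|q|<\kappa_1$, vanishes on a fixed disc around the origin, and satisfies $|\nabla h_3(q)|\le\omega((|q|+3\xi)/\tau)$. We can therefore fix $\xi$, independently of $d$, so that
$$|\nabla h_3(q)|\le\omega(|q|)\ \text{ on }B,\qquad h_3=\ell\ \text{ where }|q_1-r|<\xi. \tag{2.11}$$

Now fix a unit vector $e\in\mathbb R^d$, and a smooth cutoff $\zeta$ equal to one on $[0,\kappa]$ and supported in $[0,\kappa_1)$. For a unit vector $u\perp e$, set
$$Py=(\langle u,y\rangle,\langle e,y\rangle),\qquad w=\sigma u+ce,\qquad T=I-cwe^T,$$
$$G_u(y)=y-\big[\ell(Py)+\zeta(\|y\|)(h_3-\ell)(Py)\big]w.$$
Then $G_u$ is smooth on $\mathbb R^d$, is the identity near the origin, and satisfies (2.4) by (2.11). Also $\det T=\sigma^2>0$. Hence
$$F_u(x)=T^{-1}G_u(x-x^*),\qquad x^*=x_0-ru,$$
is an admissible instance.

A direct computation gives $y-\ell(Py)w=T\big(y-ru-(rc/\sigma)e\big)$. Therefore
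$$F_u(x)=x-x_0-(rc/\sigma)e \tag{2.12}$$
on the open set
$$E_u=\{x:|\langle u,x-x_0\rangle|<\xi\}\cup\{x:\|x-x_0\|>r+\kappa_1\}.$$
The right side of (2.12) does not depend on $u$. Every point of $E_u$ is farther than $\varepsilon$ from $x^*$.

Choose $u$ uniformly on the unit sphere of $e^\perp$. On the unit sphere of $\mathbb R^k$, a cap $\{u_1\ge t\}$ has normalized measure at most $e^{-kt^2/2}$ [2, Lemma 2.2]. So a fixed point lies outside $E_u$ with probability at most $2e^{-c_0(d-1)}$, where $c_0=\xi^2/(2(r+\kappa_1)^2)$.

Fix the random choices of the method, and run it on the affine map in (2.12). With probability at least $1-2ne^{-c_0(d-1)}$, all its call points lie in $E_u$. In that event its run on $F_u$ is identical, and it fails. Averaging over the random choices gives a vector $u$ with the required property.

This completes the proof of Theorem 2.1. $\square$

**Remark 2.5.** Choose $\varepsilon$ with $\omega(\varepsilon)<1/3$. By (2.4), a Newton step from distance $t\le\varepsilon$ multiplies the error by at most $2\omega(t)/(1-\omega(t))<1$. So Newton's method converges superlinearly to $x^*$ from one of the nodes in Lemma 2.4. In (a), and in (b) under (2.2), the number of nodes is independent of $d$.

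A list of candidates cannot be avoided in general. Let $\omega$ be convex and $\nu<\kappa$. Define $F(x)=-f_0(\nu-|x|)$ on $[-\nu,\nu]$, and continue it along its tangents. Both zeros $\pm\nu$ satisfy (1.2), and both are at distance $\nu$ from $x_0=0$.

**Remark 2.6.** The theorem concerns the zero $x^*$ named in the hypotheses. The maps in (d) have another zero, visible in (2.12), at distance $r/\sigma$ from $x^*$. If some $a<r$ is blocking with $c=1$, the proof of Lemma 2.2(ii) allows this other zero to be arbitrarily far away.

The exponential order in (d) is correct, since a search over a net succeeds with $(1+2r/\varepsilon)^d$ calls. The constants in (a) and (b) may be very large, and we make no claim of practical efficiency. We do not determine the cost at the endpoints $r=\nu$ and $r=\rho$, or the randomized cost for $\nu<r<\rho$.

We now turn to particular majorants. A useful estimate is
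$$\rho\ge\sqrt{t^2-\Omega(t)^2}\qquad\text{whenever }t<\kappa\text{ and }\Omega(t)<t/\sqrt2. \tag{2.13}$$
Indeed, let $\Omega(t)<a<\sqrt{t^2-\Omega(t)^2}$ and $s=\sqrt{t^2-a^2}$. Then $\sigma a+cs\ge\min\{a,s\}>\Omega(t)$ for every $c$. So $a$ is not blocking, and Lemma 2.2(ii) gives (2.13).

**Case 1: (Center-Lipschitz case)** Let $\omega(t)=K_0t$, and rescale so that $K_0=1$.

Lemma 2.2(i) gives $\Delta(a,s)\ge as$, and the vertical path gives $\Delta(a,s)\le as+o(s)$ as $s\downarrow0$. So the second condition in (2.1) means $c\le a$. The first condition reads
$$(s-c)^2\ge1-(a-\sigma)^2.$$
Every $a\in[1,\kappa)$ is thus blocking with $c=1$. For $a<1$, the first condition is equivalent to
$$\sqrt{\kappa^2-a^2}\le c-\sqrt{1-(a-\sigma)^2}.$$
The right side is positive only for $\sigma<a/2$, where it decreases with $\sigma$. So the best choice is $c=a$.

It follows that $\rho=\kappa$ for $\kappa\le2/\sqrt5$, and $\rho=1$ for $\kappa\ge\sqrt2$. Between these values, $\rho$ is the unique root in $(2/\sqrt5,1)$ of
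$$\kappa^2=\rho^2+\Big(\rho-\sqrt{2\rho\sqrt{1-\rho^2}}\Big)^2.$$
In the original scale, if $K_0\kappa\ge2\sqrt2$, then $O(d)$ values of $F$ suffice from every distance $r<1/K_0$. No Lipschitz constant $K$ is needed.

**Case 2: (Quadratic case)** Let $\omega(t)=t^2$ and $\kappa\ge\sqrt6$, so that (2.2) holds. Then
$$\nu=1<\rho=(4/3)^{1/4}.$$
The lower bound for $\rho$ is (2.13) at $t=3^{1/4}$, the maximizer of $t^2-\Omega(t)^2$. This maximality also shows that $s\le\Omega(\sqrt{a^2+s^2})$ for all $s$ when $a=(4/3)^{1/4}$.

For the upper bound, apply Lemma 2.2(i) to $W=\Omega(t)\sin(\min\{3\vartheta,\pi/2\})$, where $\vartheta\in[0,\pi/2]$ is the angle with the axis. At $(a,s)$ with $s\geq0$ and $\vartheta\le\pi/6$,
$$W=s(a^2-s^2/3)\ge\tfrac89a^2s\ge s.$$
For $\vartheta\ge\pi/6$, we have $W=\Omega(t)\ge s$. So $a$ is blocking with $c=1$.

**Case 3: (Center Smale–Wang case)** Let
$$f_0(t)=\frac{t}{1-\gamma_0t}-2t,\qquad\kappa=\frac1{\gamma_0}.$$
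Then (2.2) holds, and
$$\gamma_0\nu=1-\tfrac1{\sqrt2}=0.2928\ldots,\qquad0.3002<\gamma_0\rho<0.325.$$

To see this, take $\gamma_0=1$, so that $\Omega(t)=t^2/(1-t)$. At $t=(3-\sqrt5)/2$, (2.13) gives $\rho^2\ge(5\sqrt5-11)/2$. The same $t$ minimizes $\omega(t)/t^2$, and the minimum exceeds $11$. Since $\Omega$ and $\Delta$ increase with $\omega$, the computation of Case 2, rescaled, shows that $(4/3)^{1/4}/\sqrt{11}$ is blocking.

Thus the optimal deterministic cost is
$$\Theta(1)\ \text{ for }r<\nu,\qquad\Theta(d)\ \text{ for }\nu<r<\rho,\qquad e^{\Theta(d)}\ \text{ for }\rho<r<\kappa.$$
The upper bounds apply in particular to analytic maps on $U(x^*,1/\gamma_0)$ with Smale constant $\gamma_0$, for which the Newton radius in [4] is $(5-\sqrt{17})/(4\gamma_0)\approx0.2192/\gamma_0$. The lower bounds concern the whole class (1.2), and are not asserted for analytic maps.

## 3. OPTIMALITY OF NEWTON'S RADIUS IN A BANACH SPACE

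The theorems in [1] and [4] give convergence on a ball of radius $\min\{\kappa,\rho'\}$, where $\rho'$ does not depend on $\kappa$. In the Lipschitz case, we determine the best such $\rho'$ that any method can provide in all Banach spaces, at a cost uniform over the class.

**Theorem 3.1.** *Let $0<K_0\le K$. Consider operators with a zero $x^*$ such that $F'(x^*)$ is invertible and, for $x,y\in U(x^*,\kappa)\subseteq\mathcal D$,*
$$\|F'(x^*)^{-1}[F'(x)-F'(x^*)]\|\le K_0\|x-x^*\|,\qquad\|F'(x^*)^{-1}[F'(x)-F'(y)]\|\le K\|x-y\|. \tag{3.1}$$

*Set:*
$$\rho_1=\frac{2(K+K_0)}{K_0(5K+K_0)}.$$

*Then:*

*(a) In every Banach space, Newton's method converges to $x^*$ from every point of $U(x^*,\min\{\kappa,\rho_1\})$.*

*(b) If $\kappa>\rho_1$, there is $r\in(0,\kappa)$ with the following property in $L^1(0,1)$. For every $\varepsilon<r$, every $n$, and every randomized method making $n$ calls, there are operators satisfying (3.1), with $\|x_0-x^*\|=r$, on which the probability of success is arbitrarily small.*

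*Proof.* Set
$$b_0=\int_0^1\min\{K(1-\tau),K_0(1+\tau)\}\,d\tau=\frac1{\rho_1}-K_0.$$

(a) A Newton step sends the error $y$ to
$$G'(y)^{-1}\int_0^1[G'(y)-G'(\tau y)]y\,d\tau.$$
Its norm is at most $\|y\|$ times $b_0\|y\|/(1-K_0\|y\|)$. This factor increases with $\|y\|$, and is less than one for $\|y\|<\rho_1$.

(b) Give the plane the norm $|a|+|s|$, and let $B_1$ be its closed ball of radius $\kappa$. Define $p(a)=0$ for $a\le0$, and
$$p(a)=\int_0^a\max\{-K_0t,\ K_0\kappa-K(\kappa-t)\}\,dt\qquad(a\ge0).$$
Put $h(a,s)=p(a)-K_0as$. On $B_1$, the first partial derivatives of $h$ are bounded by $K_0(|a|+|s|)$, and the second partial derivatives are bounded a.e. by $K$.

The tangent function $\ell$ of $h$ at $q_0=(\kappa,0)$ satisfies
$$\ell(0,s)=-b_0\kappa^2-K_0\kappa s.$$
In particular, $-\ell(0,\kappa)=\kappa^2/\rho_1>\kappa$. Fix $\lambda>1$ and $\theta\in(0,1)$ with $-\theta\,\ell(0,\lambda\kappa)>\lambda\kappa$.

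With the cutoff (2.10), set
$$h_1(q)=h(q)-\chi_\xi(|q-q_0|_2)\,(h-\ell)(q).$$
Near $q_0$, the difference $h-\ell$ is a quadratic form in $q-q_0$. Hence, on the support of the cutoff,
$$h_1'=h'+O(\xi),\qquad h_1''=(1-\chi_\xi)h''+O(\xi).$$
For small $\xi$, the function $\theta h_1$ therefore satisfies both derivative bounds on $B_1$. Also $h_1=\ell$ near $q_0$.

Consider the parallel lines $\Lambda_t=\{(t-\tau,\lambda\tau):\tau\in\mathbb R\}$, $t>0$. Since $\lambda>1$, the norm on $\Lambda_t$ has its minimum $t$ only at $(t,0)$. So the part of $\Lambda_\kappa$ outside any neighborhood of $q_0$ has positive distance from $B_1$.

Multiply $h_1-\ell$ by a smooth cutoff equal to one on $B_1$ and supported sufficiently close to $B_1$, and add $\ell$. The resulting function $h_2$ equals $h_1$ on $B_1$, and equals $\ell$ within some distance $2\beta>0$ of $\Lambda_\kappa$. Choose $r\in(\kappa-\beta,\kappa)$ so close to $\kappa$ that
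$$c:=-\lambda r/\ell(0,\lambda r)\in(0,\theta).$$
Then $h_2=\ell$ within distance $\beta$ of $\Lambda_r$. Also $cK_0\kappa<1$, since $b_0>0$.

Let $S_k$ be the set of $t\in(0,1)$ for which the fractional part of $kt$ is less than $1/(1+\lambda)$. Define
$$P_ky=\Big(\int_{S_k}y,\ -\int_{S_k^c}y\Big),\qquad u_k=(1+\lambda)\mathbf 1_{S_k},\qquad v_k=-\frac{1+\lambda}{\lambda}\mathbf 1_{S_k^c}.$$
Then $P_k,u_k,v_k$ have norm one, and
$$P_ku_k=(1,0),\qquad P_kv_k=(0,1),\qquad u_k-\lambda v_k=(1+\lambda)\mathbf 1.$$

The affine map $y\mapsto y+c\,\ell(P_ky)v_k$ vanishes at $\lambda rv_k$. Its linear part $T_k$ is a rank-one perturbation of the identity, and is invertible because $1-cK_0\kappa\ne0$.

By translation, we may take $x_0=0$. Set $x^*=-ru_k$ and
$$F_k(x)=T_k^{-1}\big[y+c\,h_2(P_ky)v_k\big],\qquad y=x+ru_k.$$
The derivative bounds for $c\,h_2$ give (3.1). Wherever $P_ky$ is within $\beta$ of $\Lambda_r$,
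$$F_k(x)=x+r(1+\lambda)\mathbf 1, \tag{3.2}$$
which does not depend on $k$.

The functions $\mathbf 1_{S_k}$ converge weak-$*$ in $L^\infty$ to the constant $1/(1+\lambda)$. So, for each fixed $x\in L^1$, the points $P_k(x+ru_k)$ converge to a point of $\Lambda_r$. For large $k$, (3.2) therefore holds near $x$, and
$$\|x-x^*\|\ge\|P_k(x+ru_k)\|>\varepsilon.$$

Run the method on the affine map in (3.2). For each outcome of its random choices, its run on $F_k$ is identical and unsuccessful for all large $k$. By dominated convergence, its probability of success on $F_k$ tends to zero. $\square$

**Remark 3.2.** The substance of Theorem 3.1 is part (b). For $K_0=K$ we have $\rho_1=2/(3K)$. Thus the radius $\min\{\kappa,2/(3K)\}$ of [12], [13] cannot be improved, uniformly in $\kappa$ and over all Banach spaces, by damping, memory, randomization or higher derivatives. The proof takes $r$ close to $\kappa$. It does not exclude improvements when (3.1) holds on a ball much larger than the ball of starting points.

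**Example 3.3.** The equation $e^x-1=0$ on $U(0,1)$, considered in [1], has $\kappa=1$, $K_0=e-1$ and $K=e$. For the class with these constants, the radii of [4] and [1] are $0.2452\ldots$ and $0.3249\ldots$, while $\rho_1\approx0.3373$.

In Euclidean spaces, $K_0\kappa>\sqrt2$, so Case 1 gives
$$\rho=\frac1{e-1}=0.5819\ldots.$$
This radius uses only $K_0$. Beyond it, the cost for the center-Lipschitz class is exponential in the dimension.
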